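# Choosing a Good Toolkit, Two Hypotheses at a Time: A Short Proof for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Francetich and Kreps (2019) show that a decision maker who chooses toolkits by Thompson Sampling almost surely earns, on average in the long run, as much as one who knows the true distribution. We give a short, self-contained proof. It compares two hypotheses at a time and telescopes the geometric mean of their posterior probabilities. It needs no martingale convergence, limit beliefs, confidence bounds, or information theory. The same computation proves their result on upper-confidence-bound heuristics. With different exponents, it shows that Thompson Sampling makes $O(\log T)$ mistakes in expectation over $T$ periods, however ties are broken.

Keywords: Heuristics, multi-armed bandits, Thompson Sampling, Hellinger distance

## 1 Introduction

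A technician loads her van each morning and finds out only about the tools she takes along. She has several theories of what her customers need. Each day she draws one, with the probability she currently assigns to it, and packs the kit it recommends. She may never discover which theory is right, since two theories can make identical predictions about every kit she tries. But if two theories agree about both of the kits they recommend, then each kit is optimal under both, and confusing them costs her nothing. Any costly confusion is thus one that her own choices put to the test.

Her rule is due to Thompson (1933). Francetich and Kreps (2019), henceforth FK, prove that her average payoff converges almost surely to the clairvoyant value. This is their Proposition 3, the principal analytical result of their paper. Its proof draws on five probabilistic lemmas, passes to the limit posterior, and finds cycles in the transitive closure of a relation on hypotheses. The present paper obtains the result directly from the observation about pairs.

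The shortest other route we know goes through the bandit-learning literature. Russo and Van Roy (2016) bound the expected regret of Thompson Sampling by $O(\sqrt T)$, and Kalkanlı and Özgür (2020) show that sublinear expected regret makes the frequency of the optimal action converge to one almost surely. The passage from an $O(\sqrt T)$ bound to almost-sure convergence is in fact elementary (Lemma 2 below), so the work lies in the bound. Russo and Van Roy obtain it from a regret identity, the entropy and Kullback–Leibler forms of mutual information, the chain rule, Pinsker's inequality, and Cauchy–Schwarz over both actions and dates. Their earlier argument (Russo and Van Roy, 2014) uses confidence bounds and concentration for adaptively collected data instead. We replace this work with one application of Bayes' rule, a telescoping sum, and a one-line comparison of payoffs.

Our ingredients have precedents. Square roots of likelihoods go back at least to Kakutani (1948), and our Lemma 1 is a version, for adaptively chosen experiments, of a recursion in Walker (2004, Section 5). Charging regret to a bounded potential is the strategy of Russo and Van Roy (2016). Lattimore and Szepesvári (2019) carry it out with the Bregman divergence of a square-root potential. The comparison of payoffs appears, for two actions and two hypotheses, in Liu and Li (2016, Section 4).

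The paper closest in setting is Gopalan, Mannor, and Mansour (2014). In the spirit of Agrawal, Teneketzis, and Anantharam (1989), it sorts false hypotheses by whether the optimal action exposes them. Using self-normalized concentration, and assuming likelihoods bounded away from zero, it proves a refined logarithmic bound that holds with high probability. Our contribution is to notice that one number, the product of two posterior probabilities, controls the chance of a mistake, the chance of a revealing experiment, and the potential that pays for both.

Sections 2 and 3 give the model and the heuristics. Section 4 states the results and explains why they hold, and Section 5 comments on their scope. Complete proofs, which invoke none of the results just cited, are in the appendix.

## 2 Formulation

The model is that of FK. At each date $t=0,1,\ldots$, a decision maker picks a *toolkit* $K_t$, a subset of a finite set $X$. She then receives $W(v_t,K_t)$, where the state $v_t$ lies in a finite set $V$. A positive affine change of payoffs affects none of the heuristics, so we take $0\le W\le 1$.

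She entertains hypotheses $\mu_1,\ldots,\mu_N$, each a distribution on $V$. The index $\mathcal N$ of the true one is drawn from her prior $\pi_0$, which gives every index positive probability. Given $\mathcal N$, the states are i.i.d. with distribution $\mu_{\mathcal N}$.

Each toolkit $K$ comes with a partition $\Gamma(K)$ of $V$, and she observes the cell $C_t\in\Gamma(K_t)$ containing $v_t$. Payoffs are observable: $W(\cdot,K)$ is constant on every cell of $\Gamma(K)$. We do not need FK's other assumptions on the partitions. Her posterior probability of $\{\mathcal N=n\}$ at the start of date $t$ is $\pi_t(n)$.

### Notation and language

Let $w_n(K)=\sum_v\mu_n(v)W(v,K)$. Its maximum over toolkits is $w_n^*$, and its set of maximizers is $\mathcal K_n^*$. The clairvoyant value is $w^*=w^*_{\mathcal N}$. Her average and discounted payoffs are

$$A_T=\frac1T\sum_{t<T}W(v_t,K_t),\qquad U_\delta=(1-\delta)\sum_{t\ge0}\delta^tW(v_t,K_t).$$

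She makes a *mistake* at date $t$ if $K_t\notin\mathcal K^*_{\mathcal N}$, and $M_T$ counts her mistakes before date $T\le\infty$.

The symbols $\mathbf P$ and $\mathbf E$ refer to the law generated by the prior and the heuristic in use. An event of $\mathbf P$-probability one also has probability one under each hypothesis.

## 3 Bayes-rule-based Heuristics

Fix any $K_n^*\in\mathcal K_n^*$ for each $n$. Each of the following heuristics, taken from FK, selects an index $J_t$ and sets $K_t=K^*_{J_t}$. Selections and tie-breaks may depend only on past observations and independent randomization.

**Thompson Sampling (TS).** *Draw $J_t$ from the distribution $\pi_t$.*

For the other two, fix $\epsilon\in(0,1/N)$ and call $m$ *plausible* at date $t$ if $\pi_t(m)>\epsilon$. Some index is always plausible.

**Bayesian Upper Confidence Bounds (BUCB).** *Let $J_t$ maximize $w_m^*$ over plausible $m$.*

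**Alternative Bayesian Upper Confidence Bounds (BUCBx).** *Let $J_t$ maximize $\sum_n\pi_t(n)w_n(K_m^*)$ over plausible $m$.*

## 4 Asymptotic Behavior of the Heuristics

Our main concern is FK's Proposition 3.

**Proposition 1.** *Under TS, $A_T\to w^*$ with probability one. Hence $U_\delta\to w^*$ as $\delta\uparrow1$, with probability one and in mean.*

Here is why. Suppose $K_m^*$ is suboptimal under $\mu_n$, and let $Z_t=\sqrt{\pi_t(m)\pi_t(n)}$. Given the past, the chance that she draws $m$ while $n$ is true is $Z_t^2$. One of $K_m^*$ and $K_n^*$ distinguishes the two hypotheses, and she carries it with probability at least $Z_t^2$. When she does, $Z_t$ loses a fixed fraction of its value on average, and no toolkit raises it on average. So the expected fall in $Z_t$ is at least a constant times $Z_t^3$. The total fall is at most one, so $\sum_t\mathbf E[Z_t^3]$ is finite and mistakes are rare.

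The next result contains FK's Proposition 4. In part (b), their argument gives a failure probability of order $1/\ln(1/\epsilon)$, and ours gives $N\epsilon$.

**Proposition 2.** *(a) Assume that $K_m^*\in\mathcal K_n^*$ whenever $W(\cdot,K_m^*)$ is distributed identically under $\mu_m$ and $\mu_n$. Then the conclusions of Proposition 1 hold for BUCB and BUCBx. (b) With or without this assumption, BUCB satisfies $\mathbf P(A_T\to w^*)\ge1-N\epsilon$. If it is run with $\epsilon=1-\delta$, then $\mathbf E[U_\delta\mid\mathcal N=n]\to w_n^*$ as $\delta\uparrow1$, for every $n$.*

In their footnote 10, FK suggest that fixing the toolkits $K_n^*$ in advance is unnecessary for TS. A variation on the proof of Proposition 1 confirms this and sharpens the count of mistakes.

**Proposition 3.** *Suppose the decision maker draws $J_t$ from $\pi_t$ and picks any $K_t\in\mathcal K^*_{J_t}$, possibly at random and depending on her past observations. Then $\mathbf E[M_T]=O(\log T)$, and the conclusions of Proposition 1 hold.*

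## 5 Concluding remarks

The proof never asks what the decision maker eventually believes. For this reason, multiple optimal toolkits, hypotheses that she never tells apart, and observations that some hypotheses deem impossible need no separate treatment.

The price is in the constants, which grow as two conflicting hypotheses become harder to distinguish. The regret bounds of Russo and Van Roy do not deteriorate in this way. This is immaterial for the limit theorems. It does matter at a fixed discount factor, where FK's simulations show that good long-run behavior can go with poor performance.

## A Appendix: Proofs

The decision maker randomizes with i.i.d. uniform variables $u_0,u_1,\ldots$, independent of $\mathcal N$ and the states. Her history is $H_t=(u_s,C_s)_{s<t}$, and $J_t$ and $K_t$ are functions of $(H_t,u_t)$. Thus $\mathcal N$ has distribution $\pi_t$ given $(H_t,u_t)$, and $v_t$ has distribution $\mu_{\mathcal N}$ given $(\mathcal N,H_t,u_t)$.

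For a pair of indices $m,n$, which we suppress from the notation, put

$$Z_t=\sqrt{\pi_t(m)\pi_t(n)},$$

$$h(K)=1-\sum_{C\in\Gamma(K)}\sqrt{\mu_m(C)\mu_n(C)}=\frac12\sum_{C\in\Gamma(K)}\Big(\sqrt{\mu_m(C)}-\sqrt{\mu_n(C)}\Big)^2.$$

The number $h(K)\ge0$ is a squared Hellinger distance. If it is zero, the two hypotheses agree on every cell of $\Gamma(K)$. Then $W(\cdot,K)$ has the same distribution under both, and in particular $w_m(K)=w_n(K)$.

We use two lemmas, each valid for any strategy.

**Lemma 1.** *For every pair $m,n$, we have $\sum_{t\ge0}\mathbf E[Z_t\,h(K_t)]\le1$.*

*Proof.* Given $(H_t,u_t)$, the cell $C\in\Gamma(K_t)$ occurs with probability $p(C)=\sum_k\pi_t(k)\mu_k(C)$, and then $\pi_{t+1}(k)=\pi_t(k)\mu_k(C)/p(C)$. The denominators cancel when we take the expectation:

$$\mathbf E[Z_{t+1}\mid H_t,u_t]=\sum_{C\in\Gamma(K_t)}\sqrt{\pi_t(m)\mu_m(C)\,\pi_t(n)\mu_n(C)}=Z_t\big(1-h(K_t)\big).$$

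(Cells with $p(C)=0$ contribute zero to the sum.) So $\mathbf E[Z_th(K_t)]=\mathbf E[Z_t]-\mathbf E[Z_{t+1}]$. Sum over $t$ and use $0\le Z_t\le1$. ■

The second lemma is a law of large numbers. Some such step is unavoidable, since for $N=1$ Proposition 1 is the strong law for finitely valued i.i.d. variables. The proof is Rajchman's subsequence argument (see Chung, 2001, Section 5.1).

**Lemma 2.** *Let $G$ be an event with $\mathbf E[M_T\mathbf 1_G]=O(\sqrt T)$. Then, almost surely on $G$, $A_T\to w^*$ as $T\to\infty$ and $U_\delta\to w^*$ as $\delta\uparrow1$.*

*Proof.* Let $\xi_t=w_{\mathcal N}(K_t)-W(v_t,K_t)\in[-1,1]$. It has mean zero given $(\mathcal N,H_t,u_t)$, which determines all earlier $\xi_s$. Hence $\mathbf E[(\sum_{t<T}\xi_t)^2]\le T$. Since $T|A_T-w^*|\le M_T+|\sum_{t<T}\xi_t|$, we get

$$\mathbf E\big[|A_T-w^*|\mathbf 1_G\big]=O(T^{-1/2}).$$

So $\sum_j|A_{j^4}-w^*|\mathbf 1_G$ has finite mean, and $A_{j^4}\to w^*$ almost surely on $G$. For $j^4\le T<(j+1)^4$, we have $|A_T-A_{j^4}|\le1-j^4/(j+1)^4\to0$, which gives the first claim.

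The second follows because $U_\delta=\sum_{T\ge1}(1-\delta)^2T\delta^{T-1}A_T$, where the weights sum to one and each tends to zero as $\delta\uparrow1$. ■

**Proof of Proposition 1.** Call $(m,n)$ *bad* if $K_m^*\notin\mathcal K_n^*$. A mistake occurs exactly when $(J_t,\mathcal N)$ is bad. Fix a bad pair. Then $\eta=h(K_m^*)+h(K_n^*)$ is positive, for otherwise

$$w_n(K_m^*)=w_m(K_m^*)\ge w_m(K_n^*)=w_n(K_n^*)=w_n^*. \tag{A.1}$$

Both $\pi_t(m)$ and $\pi_t(n)$ are at least $Z_t^2$, so

$$\mathbf E[h(K_t)\mid H_t]\ge\pi_t(m)h(K_m^*)+\pi_t(n)h(K_n^*)\ge\eta Z_t^2 .$$

Lemma 1 therefore gives $\sum_t\mathbf E[Z_t^3]\le1/\eta$. Every $z\ge0$ satisfies $z^2\le\sqrt T z^3+1/T$, as one sees by comparing $z$ with $1/\sqrt T$. Hence

$$\sum_{t<T}\mathbf P(J_t=m,\ \mathcal N=n)=\sum_{t<T}\mathbf E[Z_t^2]\le\frac{\sqrt T}{\eta}+1 .$$

Summing over bad pairs yields $\mathbf E[M_T]=O(\sqrt T)$. Apply Lemma 2 with $G$ the sure event. Convergence in mean follows because payoffs are bounded. ■

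The main result is now proved. The rest of the appendix concerns the other two propositions.

**Proof of Proposition 2.** Let $\mathcal B$ be the set of bad pairs $(m,n)$ with $h(K_m^*)>0$. On $\{J_t=m\}$ we have $\pi_t(m)>\epsilon$, and so $\pi_t(n)\le Z_t/\sqrt\epsilon$. For $(m,n)\in\mathcal B$, Lemma 1 gives

$$\sum_{t\ge0}\mathbf P(J_t=m,\ \mathcal N=n)=\sum_{t\ge0}\mathbf E\big[\pi_t(n)\mathbf 1_{\{J_t=m\}}\big]\le\frac1{\sqrt\epsilon\,h(K_m^*)}.$$

The expected number of dates with $(J_t,\mathcal N)\in\mathcal B$ is thus at most $c/\sqrt\epsilon$, with $c$ independent of $\epsilon$.

Part (a): By assumption, every bad pair lies in $\mathcal B$. So $\mathbf E[M_\infty]<\infty$, and Lemma 2 applies.

Part (b): Let $G$ be the event that $\mathcal N$ is plausible at all dates. On $G$, a mistake with $(J_t,\mathcal N)=(m,n)$ implies

$$w_m(K_m^*)\ge w_n^*>w_n(K_m^*),$$

so $(m,n)\in\mathcal B$. Hence $\mathbf E[M_\infty\mathbf 1_G]\le c/\sqrt\epsilon$, and Lemma 2 gives convergence almost surely on $G$.

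We bound $\mathbf P(G^c)$ by the usual first-passage argument (compare Liu and Li, 2016, Section 3). If $\tau_n$ is the first date at which $n$ is not plausible, then

$$\mathbf P(G^c)=\sum_n\sum_{t\ge0}\mathbf P(\mathcal N=n,\ \tau_n=t)=\sum_n\sum_{t\ge0}\mathbf E\big[\pi_t(n)\mathbf 1_{\{\tau_n=t\}}\big]\le N\epsilon .$$

Finally, the expected shortfall at any date is at most the probability of a mistake at that date. Splitting according to $G$,

$$\sum_n\pi_0(n)\big(w_n^*-\mathbf E[U_\delta\mid\mathcal N=n]\big)\le\frac{(1-\delta)c}{\sqrt\epsilon}+N\epsilon .$$

Each term on the left is nonnegative, and the right side tends to zero when $\epsilon=1-\delta\downarrow0$. ■

**Proof of Proposition 3.** We tilt the exponents, as in Chernoff (1952). For $\alpha\in(0,1/2)$ and $a,b\ge0$, the weighted inequality of arithmetic and geometric means gives $a^\alpha b^{1-\alpha}\le2\alpha\sqrt{ab}+(1-2\alpha)b$. So, for either ordering $(i,j)$ of a pair $m,n$,

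$$\sum_{C\in\Gamma(K)}\mu_i(C)^\alpha\mu_j(C)^{1-\alpha}\le1-2\alpha h(K).$$

Repeat the proof of Lemma 1 with $\pi_t(i)^\alpha\pi_t(j)^{1-\alpha}$ in place of $Z_t$. The denominators still cancel, because the exponents sum to one, and we obtain

$$\sum_{t\ge0}\mathbf E\big[\pi_t(i)^\alpha\pi_t(j)^{1-\alpha}h(K_t)\big]\le\frac1{2\alpha}. \tag{A.2}$$

Fix $m$, $n$, and $K\in\mathcal K_m^*\setminus\mathcal K_n^*$. Let $q_t=\mathbf P(J_t=m,K_t=K\mid H_t)\le\pi_t(m)$, and let

$$x_t=q_t\pi_t(n)=\mathbf P(J_t=m,\ K_t=K,\ \mathcal N=n\mid H_t).$$

There are two cases.

1. If $h(K)>0$, put $\eta=h(K)$. Then $\mathbf E[h(K_t)\mid H_t]\ge\eta q_t$. Take $(i,j)=(m,n)$.

2. If $h(K)=0$, the comparison in (A.1) shows that $h(K')>0$ for every $K'\in\mathcal K_n^*$. Let $\eta$ be the least of these numbers. Then $\mathbf E[h(K_t)\mid H_t]\ge\eta\pi_t(n)$. Take $(i,j)=(n,m)$.

In both cases, the integrand in (A.2) has conditional mean at least $\eta x_t^{1+\alpha}$ given $H_t$. Hence $\sum_t\mathbf E[x_t^{1+\alpha}]\le1/(2\alpha\eta)$. Every $x\ge0$ satisfies $x\le T^\alpha x^{1+\alpha}+1/T$. For $T\ge8$, choosing $\alpha=1/\ln T$ gives

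$$\sum_{t<T}\mathbf E[x_t]\le\frac{e\ln T}{2\eta}+1 .$$

Every mistake belongs to one of the finitely many triples $(m,n,K)$, so $\mathbf E[M_T]=O(\log T)$. Lemma 2 completes the proof. ■
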